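# Transfinite Loops and Classical Connectives in Countable Nonmonotonic Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every monotonic consequence operation on a set of atoms extends conservatively to the classical connectives. Lehmann stated the same for his nonmonotonic operations on finitely many atoms, and asked about infinitely many. The statement fails on four atoms. We ask which operations do extend, and answer the question for countably many atoms. They are exactly those that satisfy Inclusion and *Transfinite Loop*, a rule that forbids cycles of countable ordinal length. Each of them is defined by a linear order on valuations in which every non-empty definable set has a least element. Hence, over countably many atoms, if there is any extension, even one with auxiliary atoms, there is a weakly compact rational one without them. No countable bound on the length of the cycles suffices, even among Lehmann's weakly compact rational operations. The characterization fails on every uncountable set of atoms. On continuum many atoms, a single auxiliary atom can decide whether an extension exists.

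## 1 Introduction

This paper concerns the price of having connectives in a nonmonotonic logic. In [10], Lehmann describes a family of inference operations on a bare set of formulas, and then introduces the classical connectives by rules. According to Belnap [1] and Hacking [6], such rules count as definitions only if adding them changes nothing about the old formulas. Theorem 7 of [10] asserts that the rules pass this test when there are finitely many atoms. The infinite case, with or without compactness, is left open there.

We shall see that the rules fail the test. They impose laws on formulas that contain no connective, and one would like to know what those laws are. In other words: *which operations on atoms are the connective-free part of a nonmonotonic logic with classical connectives?*

For finitely many atoms the answer is the rule Loop, and it can be read off from the work of Kraus, Lehmann and Magidor [7]. With infinite sets of assumptions, Loop is not enough. The connectives also exclude cycles that close only after infinitely many steps. Our main result is that, for countably many atoms, they exclude nothing else.

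## 2 Nonmonotonic Logics and their connectives

An *operation* on a non-empty set $\mathcal L$ is a map $\mathcal C:2^{\mathcal L}\to2^{\mathcal L}$. We write $\mathcal C(A,B)$ for $\mathcal C(A\cup B)$ and omit the braces around single formulas. A *Lehmann operation* is one with the following five properties.

- **Inclusion** $\;A\subseteq\mathcal C(A)$
- **Idempotence** $\;\mathcal C(\mathcal C(A))=\mathcal C(A)$
- **Cautious Monotonicity** $\;A\subseteq B\subseteq\mathcal C(A)\Rightarrow\mathcal C(A)\subseteq\mathcal C(B)$
- **Conditional Monotonicity** $\;\mathcal C(A,B)\subseteq\mathcal C(\mathcal C(A),B)$
- **Threshold Monotonicity** $\;\mathcal C(A)\subseteq B\subseteq D\Rightarrow\mathcal C(B)\subseteq\mathcal C(D)$

They imply **Cumulativity**: if $A\subseteq B\subseteq\mathcal C(A)$, then $\mathcal C(B)=\mathcal C(A)$ [10, Lemma 1]. Two optional properties will also be considered.

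- **Weak Compactness** $\;\mathcal C(A)=\mathcal L\Rightarrow\mathcal C(B)=\mathcal L$ for some finite $B\subseteq A$
- **Rational Monotonicity** $\;\mathcal C(\mathcal C(A),B)\ne\mathcal L\Rightarrow\mathcal C(A)\subseteq\mathcal C(A,B)$

For a non-empty set $Q$ of atoms, let $\mathcal L(Q)$ be its closure under $\wedge,\neg,\vee,\to$. A Lehmann operation on $\mathcal L=\mathcal L(Q)$ is *classical* if it obeys the seven rules of [10, Section 8.2]:

$$\begin{array}{ll}
\mathcal C(A,a\wedge b)=\mathcal C(A,a,b),&\\
\mathcal C(A,a,\neg a)=\mathcal L,&\mathcal C(A,\neg a)=\mathcal L\Rightarrow a\in\mathcal C(A),\\
\mathcal C(A,a)\cap\mathcal C(A,b)\subseteq\mathcal C(A,a\vee b),\quad&\{a,b\}\cap\mathcal C(A)\neq\emptyset\Rightarrow a\vee b\in\mathcal C(A),\\
b\in\mathcal C(A,a,a\to b),&b\in\mathcal C(A,a)\Rightarrow a\to b\in\mathcal C(A).
\end{array}$$

No compactness is assumed.

**Definition 1.** Let $\mathcal C'$ be an operation on a superset of $P$. Its *fragment* on $P$ is the operation $A\mapsto P\cap\mathcal C'(A)$, for $A\subseteq P$. An operation on $P$ is *extendable* if it is the fragment of a classical operation on $\mathcal L(P)$.

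Given a set $\mathcal M$ of models and a satisfaction relation, $\widehat A$ or $\mathrm{Mod}(A)$ is the set of models of $A$, and $\overline X$ is the set of formulas true throughout $X$. The sets $\widehat A$ are called *definable*. We shall use the following soundness results.

**Theorem 1 (Lehmann).** *Let $f$ map definable sets to definable sets and satisfy:*

- **Contraction** $\;f(X)\subseteq X$
- **Coherence** $\;X\subseteq Y\Rightarrow X\cap f(Y)\subseteq f(X)$
- **Local Monotonicity** $\;f(X)\subseteq Y\subseteq X\Rightarrow f(Y)\subseteq f(X)$

*Then $\mathcal C(A)=\overline{f(\widehat A)}$ is a Lehmann operation. It is classical if the language is $\mathcal L(Q)$ and satisfaction obeys the truth tables. It satisfies Rational Monotonicity if no value of $f$ has more than one element.*

See Theorem 4, Section 8.2 and Theorem 11 of [10]. The last of these assumes the Arrow property, which follows from Coherence when $f$ chooses at most one model.

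A monotonic consequence operation is always extendable: take its theories as models and the identity as $f$. The nonmonotonic case is different.

**Example 1.** Let $\mathcal M=\{0,1,2,*\}$ and $P=\{a_0,a_1,a_2,d\}$, with indices modulo 3. The atom $a_i$ holds exactly at $i$ and $i+1$, and $d$ holds exactly at $*$. The definable sets are $\mathcal M$, the pairs $\{i,i+1\}$, the singletons and $\emptyset$. Put
$$f(\mathcal M)=\{*\},\qquad f(\{i,i+1\})=\{i+1\},$$
and $f(X)=X$ otherwise. If $f(Y)\subseteq X\subsetneq Y$ with $X$ and $Y$ definable, then $X=f(Y)$. Coherence and Local Monotonicity follow, so we obtain a Lehmann operation, with $\mathcal C(a_i)=\{a_i,a_{i+1}\}$.

Here $a_0$ yields $a_1$, $a_1$ yields $a_2$ and $a_2$ yields $a_0$. In a classical operation this forces the three atoms to have the same consequences (Theorem 2 below). Hence $\mathcal C$ is not extendable.

The example refutes Theorem 7 of [10], and answers the questions about its infinite versions negatively. The proof given there takes every set of models to be definable. Without connectives this may fail, as it does here for $\{0,1,2\}$.

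## 3 Plan of this work

Section 4 introduces Transfinite Loop and shows that every classical operation satisfies it. Section 5 provides the order-theoretic tool needed for the converse. The characterization for countable sets of atoms is proved in Section 6. Section 7 draws some consequences and shows that arbitrarily long countable loops must be considered. Section 8 shows what goes wrong for uncountable sets. Section 9 relates the results to earlier work, and Section 10 concludes.

## 4 Transfinite Loop

### 4.1 The property

If $B\subseteq\mathcal C(A)$, the best cases of $A$ are cases of $B$, so $B$ is at least as plausible as $A$. We shall follow such comparisons through limits, keeping at a limit only formulas that were eventually always concluded along some sequence.

**Definition 2.** Let $\theta$ be a countable ordinal. A *descent* of length $\theta$ for $\mathcal C$ is a family $(A_\alpha)_{\alpha\le\theta}$ of sets of formulas such that:

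1. $A_{\alpha+1}\subseteq\mathcal C(A_\alpha)$ for every $\alpha<\theta$;
2. for every limit $\lambda\le\theta$ there are $\alpha_0<\alpha_1<\cdots$ with supremum $\lambda$ such that
$$A_\lambda\subseteq\bigcup_n\bigcap_{m\ge n}\mathcal C(A_{\alpha_m}).$$

A descent is a *loop* if $A_\theta=A_0$. A loop is *trivial* if all the sets $\mathcal C(A_\alpha)$ are equal.

$$\textbf{Transfinite Loop}\qquad\text{Every loop is trivial.}$$

For loops of finite length this is the familiar property **Loop** [7, 12]. A descent for a fragment of $\mathcal C'$ is a descent for $\mathcal C'$. Therefore Transfinite Loop, like Inclusion, passes to fragments.

### 4.2 The choice function of a classical operation

In the rest of this section $\mathcal C$ is a classical operation on $\mathcal L=\mathcal L(Q)$, with $Q$ of any cardinality. As models we take all subsets of $Q$, read as valuations. The definable sets are then the closed subsets of the compact space $2^Q$.

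As in [10], a *theory* is a set $T=\mathcal C(T)$, and $\mathrm{Cn}(A)=\bigcap_B\mathcal C(A,B)$.

**Lemma 1.** *The set $\mathrm{Cn}(A)$ is the intersection of the theories that include $A$. The operation $\mathrm{Cn}$ obeys the seven rules, $\mathrm{Cn}(A)$ contains the tautological consequences of $A$, and*
$$\mathcal C(A,B)\subseteq\mathrm{Cn}(\mathcal C(A),B).\tag{1}$$

**Proof:** By Inclusion and Idempotence, the sets $\mathcal C(A,B)$ are exactly the theories that include $A$. So $\mathrm{Cn}$ is a monotonic consequence operation, $\mathrm{Cn}(A)\subseteq\mathcal C(A)$, and $\mathrm{Cn}(\mathcal C(A))=\mathcal C(A)$.

Each rule passes to $\mathrm{Cn}$: apply it with $A\cup B$ in place of $A$, for every $B$. For a monotonic consequence operation these rules form a complete natural deduction system for classical propositional logic.

Finally, Conditional and Threshold Monotonicity give $\mathcal C(A,B)\subseteq\mathcal C(\mathcal C(A),B)\subseteq\mathcal C(\mathcal C(A),B,D)$ for every $D$. ∎

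For closed $X$, put $f(X)=\mathrm{Mod}(\mathcal C(\overline X))$. Lemma 1 and Cumulativity give
$$f(\widehat A)=\mathrm{Mod}(\mathcal C(A)),\qquad\mathcal C(A)=\overline{f(\widehat A)}.$$

**Lemma 2.** *For closed sets $X$ and $Y$:*

1. *$f(X)\subseteq X$;*
2. *if $f(X)\subseteq Y\subseteq X$, then $f(Y)=f(X)$;*
3. *$f(X\cup Y)\subseteq f(X)\cup f(Y)$;*
4. *if $X\subseteq Y$, $x\in X\cap f(Y)$ and $x\in f(\{x\})$, then $x\in f(X)$.*

**Proof:** The first two claims are Inclusion and Cumulativity. Let $T=\overline X$ and $U=\overline Y$.

For the third, let $W=T\cap U=\overline{X\cup Y}$. It is enough to show that every $c\in\mathcal C(T)\cap\mathcal C(U)$ is in $\mathcal C(W)$. Put $D=\mathcal C(W)\cup\{\neg c\}$ and take $a\in T$. Each $b\in U$ follows tautologically from $\neg a$ and $a\vee b$, and $a\vee b\in W$. By (1),
$$c\in\mathcal C(U)=\mathcal C(W,U)\subseteq\mathrm{Cn}(\mathcal C(W),U)\subseteq\mathrm{Cn}(D,\neg a).$$
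So $\mathrm{Cn}(D,\neg a)=\mathcal L$ and $a\in\mathrm{Cn}(D)$. Thus $T\subseteq\mathrm{Cn}(D)$, and (1) gives $c\in\mathcal C(W,T)\subseteq\mathrm{Cn}(D)$. Hence $\mathrm{Cn}(D)=\mathcal L$, and $c\in\mathrm{Cn}(\mathcal C(W))=\mathcal C(W)$.

For the fourth, $x\in f(\{x\})$ says that $\overline{\{x\}}$ is a theory. This theory includes $\mathcal C(U)$ and $T$. By (1), it includes $\mathcal C(U,T)=\mathcal C(T)$. ∎

For closed sets, write $Y\le X$ if $f(X\cup Y)\subseteq Y$. By Lemma 2 this is equivalent to $f(X\cup Y)=f(Y)$. It is the ordering of formulas used in [7], transferred to definable sets.

**Lemma 3.**

1. *If $f(X)\subseteq Y$, and in particular if $X\subseteq Y$, then $Y\le X$.*
2. *If $X\le Y\le X$, then $f(X)=f(Y)$.*
3. *The relation $\le$ is transitive.*
4. *If $Z\le X$ and $Z\le Y$, then $Z\le X\cup Y$.*

**Proof:** Lemma 2 gives $f(X\cup Y)\subseteq f(X)\cup Y\subseteq X\cup Y$. This proves the first claim, and the second is immediate.

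The same inclusions give Plott's identity $f(X\cup Y)=f(f(X)\cup Y)$ [13]. So, inside an argument of $f$, a term of a union may be replaced by any set with the same image. If $Z\le Y\le X$, then
$$f(Z\cup X)=f(Z\cup Y\cup X)=f(Z\cup Y)=f(Z).$$
If $Z\le X$ and $Z\le Y$, then $f(Z\cup X\cup Y)=f(Z\cup Y)=f(Z)$. ∎

### 4.3 Validity

**Theorem 2.** *Every classical operation satisfies Transfinite Loop.*

**Proof:** Given a descent, let $X_\alpha=\widehat{A_\alpha}$. We show by induction on $\beta$ that $X_\beta\le X_\alpha$ for all $\alpha\le\beta$. The successor step follows from $f(X_\alpha)\subseteq X_{\alpha+1}$.

Let $\lambda$ be a limit, with $(\alpha_n)$ as in Definition 2, and put $Y_n=f(X_{\alpha_n})$. Then $Y_n\le X_{\alpha_n}\le Y_n$, so $Y_{n+1}\le Y_n$ by the induction hypothesis.

Let $W_n$ be the closure of $\bigcup_{m\ge n}Y_m$. We have $W_n=Y_n\cup W_{n+1}$ and $W_{n+1}\le Y_{n+1}\le Y_n$. Therefore $f(W_n)=f(W_{n+1})$, and $f(W_0)$ is included in every $W_n$.

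Each formula of $A_\lambda$ holds throughout some $W_n$. Hence $f(W_0)\subseteq X_\lambda$, and
$$X_\lambda\le W_0\le Y_n\le X_{\alpha_n}\quad\text{for all }n.$$
Since the $\alpha_n$ are cofinal in $\lambda$, this completes the induction.

In a loop, $X_0=X_\theta\le X_\alpha\le X_0$. So $f(X_\alpha)=f(X_0)$ and $\mathcal C(A_\alpha)=\mathcal C(A_0)$. ∎

## 5 Ordering the models

To prove a converse we shall order the valuations and choose, in each definable set, its least element. The given operation supplies only a partial order. An arbitrary linear extension of it may leave some definable set without a least element, so Szpilrajn's theorem [16] has to be refined.

A partial order $\sqsubseteq$ on a metric space is *$\omega$-transitive* if
$$x_0\sqsupseteq x_1\sqsupseteq\cdots\ \text{ and }\ x_n\to x\quad\Longrightarrow\quad x\sqsubseteq x_0 .$$

**Theorem 3.** *Every $\omega$-transitive partial order $\sqsubseteq$ on a compact metric space $S$ has a linear extension $\preceq$ in which every non-empty closed set has a least element.*

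A linear extension creates new descending sequences. The construction arranges that each convergent one is shadowed by an old descending sequence with the same limit.

**Proof:** Enumerate $S$ as $(s_i)_{i<\kappa}$. Let $(O_n)_{n<\omega}$ list a countable base, each member infinitely often. Put $O_{\delta+n}=O_n$ for limit ordinals $\delta$. Every basic set then occurs in every interval $[\beta,\beta+\omega)$ of indices.

We define maps $r_\alpha:S\to\kappa+1$ by recursion on the ordinal $\alpha$. Two points are in the same *$\alpha$-block* if every $r_\beta$ with $\beta<\alpha$ takes the same value on both. If $B$ is the $\alpha$-block of $x$, let
$$r_\alpha(x)=\min\{i:\ s_i\in B\cap O_\alpha\text{ and }x\sqsubseteq s_i\},$$
with $\min\emptyset=\kappa$. Note that $r_\alpha(x)<\kappa$ for $x\in O_\alpha$, and that $r_\alpha$ is constant on each $(\alpha+1)$-block. This gives:

> $(\dagger)$ If an $(\alpha+1)$-block meets $O_\alpha$, it has a $\sqsubseteq$-upper bound that lies in $O_\alpha$ and in the enclosing $\alpha$-block.

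*The maps separate points.* Suppose $x\neq y$ lie in the same $\alpha$-block for every $\alpha$. These blocks decrease, so from some stage on they equal one set $B$. By $(\dagger)$, $B$ has a greatest element, which belongs to every basic set that meets $B$. This is impossible, since $x$ and $y$ have disjoint basic neighbourhoods.

Put $x\prec y$ if $r_\alpha(x)<r_\alpha(y)$ at the first $\alpha$ where the two values differ. This is a linear order. It extends $\sqsubseteq$, because $x\sqsubseteq y$ implies $r_\alpha(x)\le r_\alpha(y)$ within an $\alpha$-block.

*If $x_0\succ x_1\succ\cdots$ and $x_n\to x$, then $x\prec x_0$.* Let $\delta_n$ be the least $\delta$ such that $r_\delta$ is not constant on $\{x_m:m\ge n\}$. The $\delta_n$ do not decrease. For $m\ge n$ the ordinals $r_{\delta_n}(x_m)$ do not increase with $m$, so they are eventually constant. Hence $\delta_m>\delta_n$ for large $m$, and $\lambda=\sup_n\delta_n$ is a limit ordinal greater than every $\delta_n$.

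For $\alpha<\lambda$, let $B_\alpha$ be the $\alpha$-block that contains almost all the $x_n$. These blocks decrease. The eventual value of $r_{\delta_0}(x_m)$ is smaller than $r_{\delta_0}(x_0)$, so every element of $B_{\delta_0+1}$ precedes $x_0$.

Choose $\delta_0<\alpha_0<\alpha_1<\cdots<\lambda$ such that $O_{\alpha_k}$ contains $x$ and has diameter less than $2^{-k}$. Since $x_n\to x$, the block $B_{\alpha_k+1}$ meets $O_{\alpha_k}$. By $(\dagger)$ it has an upper bound $t_k\in B_{\alpha_k}\cap O_{\alpha_k}$. Now $t_{k+1}\in B_{\alpha_k+1}$, so $t_{k+1}\sqsubseteq t_k$. Also $t_k\to x$. By $\omega$-transitivity, $x\sqsubseteq t_0$. Since $t_0\in B_{\delta_0+1}$, we obtain $x\preceq t_0\prec x_0$.

*Least elements exist.* Suppose a non-empty closed set $X$ has none. The closures of the sets $\{y\in X:y\prec z\}$, for $z\in X$, form a chain of non-empty compact subsets of $X$. Let $x$ belong to all of them. We can then choose successively $x\succ x_0\succ x_1\succ\cdots$ in $X$, with $x_n$ within $2^{-n}$ of $x$. The previous step gives $x\prec x_0$, a contradiction. ∎

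## 6 Representation result

We can now answer our question. Note that $\mathcal C$ is not assumed to be a Lehmann operation.

**Theorem 4.** *Let $P$ be a non-empty finite or countably infinite set, and let $\mathcal C$ be any operation on $P$. The following are equivalent.*

1. *$\mathcal C$ satisfies Inclusion and Transfinite Loop.*
2. *There is a linear order on $2^P$ in which every non-empty closed set has a least element and, for every $A$, $\mathcal C(A)$ is the least of the supersets of $A$.*
3. *$\mathcal C$ is the fragment of a classical operation on $\mathcal L(P)$ that satisfies Weak Compactness and Rational Monotonicity.*
4. *$\mathcal C$ is extendable.*
5. *$\mathcal C$ is the fragment of a classical operation on $\mathcal L(Q)$, for some $Q\supseteq P$ of any cardinality.*

**Proof:** Clearly 3 implies 4 and 4 implies 5. By Theorem 2, 5 implies 1.

Assume 2. Let $f(X)=\{\min X\}$ for non-empty closed $X\subseteq2^P$, and $f(\emptyset)=\emptyset$. Singletons are definable in $\mathcal L(P)$, and $f$ satisfies the three conditions of Theorem 1. It therefore defines a classical operation $\mathcal C'$ with Rational Monotonicity. We have $\mathcal C'(A)=\mathcal L(P)$ exactly when $A$ is unsatisfiable, so $\mathcal C'$ is weakly compact. The models of a set $A\subseteq P$ are its supersets, so $P\cap\mathcal C'(A)=\min\widehat A=\mathcal C(A)$. This proves 3.

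It remains to derive 2 from 1. Write $A\leadsto B$ if some descent begins with $A$ and ends with $B$. This relation is reflexive, and it is transitive because descents may be concatenated. It has three further properties.

(i) If $B\subseteq\mathcal C(A)$, and in particular if $B\subseteq A$, then $A\leadsto B$. Thus $A\leadsto\mathcal C(A)\leadsto A$.

(ii) If $A\leadsto B\leadsto A$, then $\mathcal C(A)=\mathcal C(B)$, by Transfinite Loop. With (i), this gives Idempotence.

(iii) If $A_0\leadsto A_1\leadsto\cdots$ and $A_n\to A$ in $2^P$, then $A_0\leadsto A$. Indeed, by (i) we may join $A_n$ to $A_{n+1}$ by a descent of positive length. Concatenate these descents and place $A$ at the end. The length is a countable limit ordinal, in which the positions of the $A_n$ are cofinal. Each element of $A$ lies in $A_n\subseteq\mathcal C(A_n)$ for almost all $n$, as Definition 2 requires.

Say that $B$ is *strictly below* $A$ if $A\leadsto B$ but not $B\leadsto A$. Define
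$$B\sqsubseteq A\quad\text{iff}\quad B=A,\ \text{ or }B=\mathcal C(A),\ \text{ or }B\text{ is strictly below }A.$$
In each case $A\leadsto B$. If one of two consecutive steps is strict, so is their composite. Together with Idempotence, this shows that $\sqsubseteq$ is a partial order.

It is $\omega$-transitive. Let $A_0\sqsupseteq A_1\sqsupseteq\cdots$ converge to $A$. If some $A_{n+1}$ is strictly below $A_n$, then $A_{n+1}\leadsto A$ by (iii), and $A$ is strictly below $A_0$. Otherwise every $A_n$, and hence $A$, is one of the two sets $A_0$ and $\mathcal C(A_0)$. In both cases $A\sqsubseteq A_0$.

Next let $B\supseteq A$. By (i), $B\leadsto A\leadsto\mathcal C(A)$. Either $\mathcal C(A)$ is strictly below $B$, or (ii) gives $\mathcal C(A)=\mathcal C(B)$. In both cases $\mathcal C(A)\sqsubseteq B$. By Inclusion, $\mathcal C(A)$ is therefore the $\sqsubseteq$-least superset of $A$.

Since $P$ is countable, $2^P$ is compact and metrizable. The linear extension given by Theorem 3 satisfies 2. ∎

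## 7 Properties of extendable operations

### 7.1 First consequences

Theorem 4 shows that, over countably many atoms, Weak Compactness and Rational Monotonicity leave no trace on the connective-free part of a classical operation.

Lehmann's five properties are not sufficient for extendability, by Example 1. They are not necessary either. Order the subsets of $\{a,b,c\}$ linearly, beginning with $\emptyset\prec\{a,b\}\prec\{a,c\}$. The resulting extendable operation has $\mathcal C(\emptyset)=\emptyset$ and $b\in\mathcal C(a)\setminus\mathcal C(a,c)$, contrary to Threshold Monotonicity.

For finite sets, Theorem 7 of [10] should be replaced by the following.

**Corollary 1.** *An operation on a finite set is extendable iff it satisfies Inclusion and Loop.*

**Proof:** At a limit $\lambda$, finiteness gives $A_\lambda\subseteq\mathcal C(A_\alpha)$ for cofinally many $\alpha<\lambda$. By induction, each term of a descent is joined to each later term by a finite descent. So Loop implies Transfinite Loop. ∎

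We also obtain a completeness theorem for conditionals whose antecedents are arbitrary sets of atoms. Say that an operation *satisfies* a set $K\subseteq2^P\times P$ if it infers $a$ from $A$ whenever $(A,a)\in K$.

**Corollary 2.** *Let $P$ be countable and $K\subseteq 2^P\times P$. There is a least operation $\mathcal C_K$ on $P$ that satisfies $K$, Inclusion and Transfinite Loop. For $A\subseteq P$ and $a\in P$, we have $a\in\mathcal C_K(A)$ iff every classical operation on $\mathcal L(P)$ that satisfies $K$ infers $a$ from $A$. The same holds if only weakly compact rational classical operations are considered.*

**Proof:** The constant operation with value $P$ has the three properties. They are preserved by arbitrary intersections, since a loop for an intersection of operations is a loop for each of them. So $\mathcal C_K$ exists. By Theorem 2 it is included in the fragment of every classical operation that satisfies $K$. By Theorem 4 it equals the fragment of a weakly compact rational one. ∎

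A natural class of examples comes from Engesser and Gabbay [3], in the form studied in [11]. Let $P$ be a set of closed subspaces of a Hilbert space, and fix a vector $h$. Let $h_A$ be the point of $\bigcap A$ nearest to $h$. The associated *quantum operation* is $\mathcal C(A)=\{a\in P:h_A\in a\}$.

**Corollary 3.** *Every quantum operation satisfies Transfinite Loop. If $P$ is countable, it is extendable.*

**Proof:** Along a descent, write $h_\alpha$ for $h_{A_\alpha}$. We show by induction that $\|h-h_\alpha\|$ does not increase. At a successor, $h_\alpha\in\bigcap A_{\alpha+1}$. At a limit $\lambda$, take a weak cluster point $g$ of the bounded sequence $(h_{\alpha_n})$. Closed subspaces and closed balls are weakly closed, so $g\in\bigcap A_\lambda$ and $\|h-g\|\le\inf_n\|h-h_{\alpha_n}\|$.

In a loop all these distances are therefore equal. Uniqueness of nearest points then gives $h_\alpha=h_0$, by a second induction. Inclusion is clear, so Theorem 4 applies. ∎

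The new connectives need not correspond to subspaces. They do include a disjunction that obeys both of its rules.

### 7.2 The length of loops

One might hope that loops of length $\omega$ would suffice, or that Loop itself would suffice in the presence of the other properties of [10]. Neither is true.

**Theorem 5.** *Let $\theta=\omega^\gamma$, where $\gamma\ge1$ is a countable ordinal. There is a Lehmann operation on a countable set that satisfies Weak Compactness and Rational Monotonicity, and whose shortest non-trivial loop has length $\theta$. In particular it satisfies Loop and is not extendable.*

**Proof:** For each limit $\lambda\le\theta$, choose even successor ordinals $\lambda[0]<\lambda[1]<\cdots$ with supremum $\lambda$. We may assume that the sequences are pairwise disjoint. Indeed, any two have finitely many common terms, so we may list them in order type at most $\omega$ and delete from each the terms of its predecessors. Put $\lambda^\circ=\lambda$ for $\lambda<\theta$, and $\theta^\circ=0$.

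The models are the ordinals below $\theta$, the pairs $(\lambda,n)$ with $\lambda\le\theta$ a limit and $n<\omega$, and a point $*$. The atoms are certain sets of models, and satisfaction is membership. They are all the singletons, the sets $E_\alpha=\{\alpha,\alpha+1\}$ for $\alpha<\theta$, and the sets
$$N_{\lambda,n}=\{\lambda^\circ\}\cup\{\lambda[m]:m\ge n\}\cup\{(\lambda,m):m\ge n\}.$$
Two distinct atoms share at most one point, unless they are $N_{\lambda,n}$ and $N_{\lambda,n'}$ for the same $\lambda$. Also $\bigcap_nN_{\lambda,n}=\{\lambda^\circ\}$. So the definable sets are $\mathcal M$, $\emptyset$ and the atoms. Put
$$f(\mathcal M)=\{*\},\qquad f(E_\alpha)=\{\alpha+1\},\qquad f(N_{\lambda,n})=\{(\lambda,n)\},$$
and $f(X)=X$ otherwise. As in Example 1, $f(Y)\subseteq X\subsetneq Y$ implies $X=f(Y)$. Theorem 1 gives a Lehmann operation $\mathcal C$ with Rational Monotonicity.

Let $T(x)$ be the set of atoms that contain $x$. If $\widehat A=\emptyset$, then $\mathcal C(A)=P$. Otherwise $\mathcal C(A)=T(x)\neq P$, where $f(\widehat A)=\{x\}$, and we say that $A$ *selects* $x$. A set with no model contains a finite atom or two disjoint atoms, and so has a finite subset with no model. This proves Weak Compactness.

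*A loop of length $\theta$.* Take $A_{\alpha+1}=\{E_\alpha\}$, take $A_\lambda=\{N_{\lambda,n}:n<\omega\}$ at limits, and take $A_0=A_\theta$. Then $\mathcal C(A_\alpha)=T(\alpha)$ for $\alpha<\theta$, and the sequences $(\lambda[n])$ witness the limit steps. This loop is not trivial.

*Shorter loops.* Let $(A_\xi)_{\xi\le\eta}$ be a loop with $\eta<\theta$. If no $A_\xi$ has a model, it is trivial. If one has a model, then so do all later ones, by induction and Weak Compactness. Since $A_\eta=A_0$, all of them do. Let $A_\xi$ select $x_\xi$.

Order the models that are not ordinals by $*<(\lambda,0)<(\lambda,1)<\cdots$, separately for each $\lambda$. The definition of $f$ shows:

- if $x$ is not an ordinal, a subset of $T(x)$ selects a non-ordinal $y\le x$;
- a subset of $T(\alpha)$ selects $\alpha$, or $\alpha+1$, or a non-ordinal.

These remarks govern the successor steps. They also govern a limit $\xi$ whenever some $x$ occurs infinitely often in the witnessing sequence $(x_{\xi_n})$, for then $A_\xi\subseteq T(x)$.

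Suppose some $x_\xi$ is not an ordinal. It has finitely many predecessors, so by induction all later points are non-ordinals $\le x_\xi$. In particular $x_0=x_\eta$ is not an ordinal. The same argument now applies from every index, and gives $x_0\ge x_\zeta\ge x_\eta=x_0$ for all $\zeta$. The loop is trivial.

Suppose all the $x_\xi$ are ordinals. We show by induction that they do not decrease and that $x_\xi\le x_0+\xi$. The remarks above cover every step except a limit $\xi$ at which no point occurs infinitely often in $(x_{\xi_n})$. In that case $A_\xi$ contains no finite atom. Since it selects an ordinal, it consists of infinitely many $N_{\lambda,n}$ for a single $\lambda$, and $x_\xi=\lambda^\circ$. For each $k$, almost all the $x_{\xi_n}$ lie in $\{\lambda[m]:m\ge k\}$. Hence
$$\lambda=\sup_{\zeta<\xi}x_\zeta\le x_0+\xi<\theta,$$
because the ordinals below $\omega^\gamma$ are closed under addition. So $x_\xi=\lambda$, which completes the induction. As $x_\eta=x_0$, the loop is trivial. ∎

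By Corollary 3, none of these operations is a quantum operation. Thus Inclusion and Loop do not characterize the quantum operations, a possibility raised in [11].

## 8 Uncountable languages

The countability assumption of Theorem 4 cannot be weakened.

**Theorem 6.** *On every uncountable set there is an operation that satisfies Inclusion and Transfinite Loop and is not a fragment of any classical operation.*

**Proof:** It suffices to treat $P=\{p_\beta,q_\beta:\beta<\omega_1\}$. For a larger set $P'$ one may then use $A\mapsto\mathcal C(A\cap P)\cup(P'\setminus P)$.

For $\alpha\le\omega_1$, let
$$T_\alpha=\{p_\beta:\beta<\alpha\}\cup\{q_\beta:\alpha\le\beta<\omega_1\}.$$
Call $A$ *bounded* if $A\subseteq T_\alpha$ for some $\alpha<\omega_1$. If $A$ is unbounded, put $\mathcal C(A)=P$. If $A$ is bounded, put $\mathcal C(A)=T_\tau$, where $\tau$ is least with $q_\tau\in A$, and put $\mathcal C(A)=A$ if there is no such $\tau$. Inclusion holds.

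Boundedness propagates along a descent. This is clear at successors. At a limit, suppose $\mathcal C(A_{\alpha_n})\subseteq T_{\gamma_n}$ for large $n$, with $\gamma_n<\omega_1$. A non-decreasing subsequence of $(\gamma_n)$ has a countable supremum $\gamma$, and $A_\lambda\subseteq T_\gamma$.

So in a loop either all the sets are unbounded, and the loop is trivial, or all are bounded. In the second case the sets $\{\beta:q_\beta\in\mathcal C(A_\alpha)\}$ do not increase, so they are all equal. If their common value is non-empty, it determines $\mathcal C(A_\alpha)$. If it is empty, the sets $\mathcal C(A_\alpha)=A_\alpha$ do not increase, so they too are equal. This proves Transfinite Loop.

Suppose $\mathcal C$ is a fragment of a classical operation, with $f$ and $\le$ as in Section 4. Let $X_\alpha=\widehat{T_\alpha}$. For $\beta<\omega_1$ we have $q_{\beta+1}\in T_\beta$ and $\mathcal C(q_{\beta+1})=T_{\beta+1}$, so $X_{\beta+1}\le X_\beta$.

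Put $W_\beta=\bigcup_{\beta\le\alpha\le\omega_1}X_\alpha$. This set is defined by the formulas $p_\gamma$ for $\gamma<\beta$, together with all $p_\gamma\vee q_{\gamma'}$ for $\gamma\le\gamma'$. In particular $W_\lambda=\bigcap_{\beta<\lambda}W_\beta$ at limits.

By induction, $f(W_\beta)=f(W_0)$ for all $\beta\le\omega_1$. At a successor, use $W_\beta=X_\beta\cup W_{\beta+1}$ and $W_{\beta+1}\le X_{\beta+1}\le X_\beta$. At a limit, use $f(W_0)\subseteq W_\lambda\subseteq W_0$.

Hence $X_{\omega_1}\le W_0\le X_0$. But $\mathcal C(T_{\omega_1})=P$ gives $X_0\le X_{\omega_1}$. By Lemma 3, $\mathcal C(T_0)=P$, whereas $\mathcal C(T_0)=T_0$. ∎

This example suggests adding a rule for suitable uncountable loops. The next result shows that no property inherited by fragments can characterize extendability in general.

**Theorem 7.** *There are a set $P$ of cardinality $2^{\aleph_0}$, an atom $q\notin P$ and a classical operation on $\mathcal L(P\cup\{q\})$ whose fragment on $P$ is not extendable.*

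**Proof:** Let $\mathcal M$ consist of the finite binary sequences (*nodes*), the infinite ones (*branches*) and a point $\infty$. Put $x<y$ if $y$ is a proper initial segment of $x$, or if $x\ne y=\infty$. For a branch $b$, let $[b]$ consist of $b$ and its initial segments.

Let $P$ be the Boolean algebra of subsets of $\mathcal M$ generated by the sets $[b]$ and the singletons of nodes. Its elements are used as atoms, with membership as satisfaction. The atom $q$ holds only at $\infty$.

*The classical operation.* Choose in each definable set its $<$-minimal elements. Contraction and Coherence are clear.

Every formula has the same truth value at a branch as at its long enough initial segments, since this is so for $q$ and for the generators of $P$. So a definable set that contains infinitely many initial segments of $b$ contains $b$. It follows that every element of a definable set is equal to or above a minimal one. This gives Local Monotonicity.

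Every antichain $E$ is definable, because for $x\notin E$ some formula holds at $x$ and nowhere in $E$. Take $q$ if $x=\infty$, the atom $\{x\}$ if $x$ is a node, and $[x]\setminus E$ if $x$ is a branch. The last set is $[x]$ with at most one node removed, so it is in $P$.

Theorem 1 now gives a classical operation. Let $\mathcal C$ be its fragment on $P$, and let $v_x=\{a\in P:x\in a\}$. As $P$ separates points,
$$\mathcal C(v_x)=v_x\neq P,\qquad\mathcal C(v_x,a)=P\ \text{ if }a\notin v_x,\qquad\mathcal C(v_x\cap v_y)=v_x\ \text{ if }x<y.\tag{2}$$

*There is no extension to $\mathcal L(P)$.* Suppose $\mathcal C'$ is one, with $f$ and $\le$ as in Section 4. The sets $v_x$, and $P$ itself, are now also models. For $E\subseteq\mathcal M$ put $E^*=\{v_x:x\in E\}\cup\{P\}$.

By (2), $\mathcal C'(v_x)$ contains $a\to p$ for all atoms $a\notin v_x$ and $p\in P$. So $f(\widehat{v_x})\subseteq\{x\}^*\subseteq\widehat{v_x}$. Since $\mathcal C(v_x)\ne P$, the set $f(\widehat{v_x})$ contains $v_x$. Lemma 2 gives
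$$v_x\in f(\{x\}^*)\quad\text{and}\quad v_x\in f(\{v_x\}).\tag{3}$$
If $x<y$, then (2) and Lemma 3 give
$$\{x\}^*\le\widehat{v_x}\le\mathrm{Mod}(v_x\cap v_y)\le\{v_y\}.\tag{4}$$

Say that a finite set $E$ *beats* $x$ if $E^*\le\{v_x\}$. We need three facts.

- The empty set beats nothing, by (3).
- If $E$ beats $x$ and $x<y$, then $E$ beats $y$. Indeed $E^*\le\{x\}^*$ by Lemma 3, and (4) applies.
- If $u\ne w$, $E\cup\{u\}$ beats $w$ and $E\cup\{w\}$ beats $u$, then $E$ beats $u$. Indeed $f((E\cup\{u,w\})^*)$ is then included in $(E\cup\{u\})^*\cap(E\cup\{w\})^*=E^*$.

We construct nodes $c_n$ and $d_n$ such that $D_n=\{d_0,\dots,d_{n-1}\}$ beats neither $c_n$ nor $d_n$. Let $c_0$ be the root. If $D_n$ does not beat $c_n$, it beats neither child of $c_n$, by the second fact. By the third, the children can be named $c_{n+1}$ and $d_n$ so that $D_n\cup\{d_n\}$ does not beat $c_{n+1}$.

The $d_n$ are pairwise incomparable. Each generator of $P$ contains at most one of them and omits $\infty$, so $v_{d_n}\to v_\infty$. Hence $X=\{\infty,d_0,d_1,\dots\}^*$ is closed.

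By (4), $v_\infty\notin f(\{d_0,\infty\}^*)$. By (3) and the last part of Lemma 2, $v_\infty\notin f(X)$. Being closed, $f(X)$ contains only finitely many $v_{d_n}$. Thus $f(X)\subseteq D_n^*$ for some $n$, and $D_n^*\le X\le\{v_{d_n}\}$. So $D_n$ beats $d_n$, a contradiction. ∎

## 9 Comparison with previous work

The closest positive result is the theorem of Kraus, Lehmann and Magidor [7] that, for Horn assertions, preferential reasoning is no stronger than cumulative reasoning with Loop. Their antecedents are finite. Corollary 1 is essentially their theorem in the language of operations, and Corollary 2 is its counterpart for arbitrary antecedents over countably many atoms. Theorem 5 shows that the direct generalization, with Loop alone, is false.

Loop for infinite sets of assumptions, and its derivation from distributivity, are studied by Makinson [12] and by Freund and Lehmann [4]. Their loops have finite length. Lemmas 1 to 3 adapt arguments of [4, 7, 10, 12] to our setting, in which $\mathrm{Cn}$ need not be compact. The limit step of Theorem 2 works because the chosen models form a definable set, the requirement isolated by Schlechta [14].

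In [11, Theorem 6], Lehmann extends every cumulative operation conservatively to conjunction and negation. That extension is only required to be cumulative, and its disjunction need not permit reasoning by cases. Theorem 4 determines, for countably many atoms, when the full requirements of [10] can be met.

Gabbay and Schlechta [5] show that Cumulativity splits into infinitely many conditions when the domain of a choice function is not closed under finite unions. Example 1 exploits the same lack of unions. Their conditions concern a given choice function on a given domain. In our problem the models and the choice function may be replaced, and the new function must preserve definability in the enlarged language.

The order-theoretic notions come from the theory of choice. The link between transitivity through limits and the existence of best elements in compact sets, used in the last step of Theorem 3, goes back to Smith [15]. Paths and cycles indexed by countable ordinals are used by Kukushkin [8]; see also [9]. Descents are a logical analogue of his improvement paths. Linear extensions that avoid prescribed kinds of chains are surveyed by Bonnet and Pouzet [2]. The space underlying Theorem 7 is the Cantor tree of general topology.

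## 10 Conclusion

Lehmann's rules for the connectives are not conservative over his nonmonotonic operations. For countably many atoms, what they add is exactly Transfinite Loop. An operation on countably many atoms that satisfies this rule and Inclusion has an extension that selects one valuation for each satisfiable set of assumptions, according to a fixed linear order.

Some questions remain open. We have no characterization for uncountable sets of atoms, where Theorem 7 shows that the problems with and without auxiliary atoms have different answers. We have added all the connectives at once, and one may ask which laws are imposed by negation alone, or by implication alone. Finally, Theorem 3 uses a well-ordering of the valuations. We do not know whether every extendable Borel operation on a countable set has a Borel extension.
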